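# Distribution-Free Acceleration of SGD: Minimax Linear Regression in Absolute Error with Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax mean absolute prediction error of one-pass linear regression with near-linear memory, up to logarithmic factors. The covariates may follow any distribution on the unit ball of $\mathbb R^d$. For $n$ samples, noise level $\sigma$ and parameter norm $B$, we give a stochastic gradient method that stores $O(d\log^2 n)$ numbers and has error $O(\sigma\sqrt{d/n}+B\sqrt d\,\log^2(n)/n)$. The best previous distribution-free guarantee at this memory has $B/\sqrt n$ as its second term. The method also yields finite-sample confidence intervals of nearly minimax average length. Our lower bounds allow unlimited memory, so the memory constraint costs at most a factor $\log^2 n$ in either problem. The algorithm reweights the momentum of each sample, and it learns the weights by running copies of itself with injected label noise. We show that every momentum method with predetermined scalar coefficients can be forced to have error $\Omega(Bn^{-2/3})$.

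## 1 INTRODUCTION

A basic question in learning theory is how much accuracy is lost when a learner has little memory. In linear regression, least squares maintains a $d\times d$ matrix, whereas stochastic gradient descent (SGD) maintains a few vectors. Memory constraints are known to increase the sample complexity of some regression problems [23, 25]. For the worst-case squared error over bounded covariates, however, little is lost. Averaged SGD has error $O(\sigma^2d/n+B^2/n)$ [3], and neither term can be removed in general [22].

A line of research has sought to reduce the term $B^2/n$ through acceleration [7, 9, 12, 26]. With genuine stochastic gradients, these results require a bound on the *statistical condition number*, a fourth-moment parameter of the covariates. A single rarely observed direction can make this parameter as large as $n$, and then the guarantee is no better than that of SGD. A parallel literature builds confidence intervals from SGD [2, 4, 10, 21]. It relies on Gaussian approximations whose accuracy depends on the conditioning of the problem.

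For the *absolute* prediction error, these results leave a quadratic gap. This criterion controls the loss of decisions based on the predictions, and its counterpart for intervals is their average length. The rare directions that force root mean squared error $B/\sqrt n$ force absolute error of only $B\sqrt d/n$. Yet $B/\sqrt n$ is, to our knowledge, the best distribution-free guarantee with near-linear memory. Without noise, the gap is between $B\sqrt d/\varepsilon$ and $B^2/\varepsilon^2$ samples. Is this gap the price of memory, or can SGD be accelerated on every distribution?

### 1.1 Contributions

We show that SGD can be accelerated on every distribution. One pass, with $O(d\log^2n)$ memory and time per sample, achieves absolute error
$$O\Big(\sigma\sqrt{d/n}+\frac{B\sqrt d\,\log^2n}{n}\Big).$$
No eigenvalue, kurtosis or leverage condition is imposed, and the updates use neither $B$ nor $\sigma$.

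The same pass gives a confidence interval for the regression function at any test point. Coverage holds at every sample size, and the average length is $O(\sigma\sqrt{d/n}+Bd\log^2(n)/n)$. Together with lower bounds, this determines both minimax rates up to a factor $\log^2 n$ for all $n,d,B,\sigma$, with or without the memory constraint.

The method has two ingredients. First, each gradient enters the ordinary step unweighted, but enters the momentum with weight $1/\tau(x)$. Here $\tau$ overestimates a regularized $\ell_1$ Lewis weight [5], and this is the condition under which the ordinary step absorbs the noise in the momentum. Second, $\tau$ is learned without forming a matrix. We inject label noise of variance $\tau(x)$ into copies of the algorithm, measure the spread of their errors at $x$, and lower $\tau(x)$ to that spread.

Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 gives the supporting lemmas. Section 5 compares with accelerated SGD and proves a separation from it, and Section 6 concludes. Full proofs are in the supplementary materials.

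## 2 SETUP AND PRELIMINARIES

We observe $n\ge2$ independent copies of a pair $(x,y)$, where $x\in\mathbb R^d$ has unknown law $\mu$ and
$$y=\langle w,x\rangle+\xi .$$
We write $\|u\|_N^2=u^\top Nu$, and $\mathbb E_\mu$ for integration over a fresh $x\sim\mu$ with everything else fixed. The letters $c,C$ denote positive universal constants, which we do not optimize.

### 2.1 Error Criteria

The *absolute prediction error* of $\theta\in\mathbb R^d$ is
$$\operatorname{err}(\theta):=\mathbb E_\mu|\langle x,\theta-w\rangle| .$$
A data-dependent family of intervals $\mathcal I(x)$ has *coverage* $1-\delta$ if $\mathbb P(\langle w,x\rangle\in\mathcal I(x))\ge1-\delta$ for every fixed $x$ in the unit ball and every law in the model. Its *average length* is $\mathbb E\,\mathbb E_\mu|\mathcal I(x)|$.

Memory is counted in real numbers. Time is counted in arithmetic operations and Gaussian draws.

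### 2.2 SGD with Weighted Momentum

Fix a length $m$, a step size $\eta\in(0,1/2]$, and a function $\tau$ from the unit ball to $[1/m,1]$. The routine $\mathrm{WM}(\tau,m,\eta)$ starts from $p_0=z_0=0$. It processes samples $(x_t,y_t)$, $t=0,\dots,m-1$, by
$$
\begin{aligned}
\theta_t&=p_t-\frac{\eta}{2m}z_t, & r_t&=\langle x_t,\theta_t\rangle-y_t,\\
p_{t+1}&=\theta_t-\eta\, r_tx_t, & z_{t+1}&=z_t+\frac{r_tx_t}{\tau(x_t)} .
\end{aligned}\tag{1}
$$
It returns $\bar\theta=\frac1m\sum_{t<m}\theta_t$.

The output is linear in the labels. That is, $\bar\theta=\sum_tG_ty_t$ for vectors $G_t\in\mathbb R^d$ determined by the covariates and $(\tau,m,\eta)$. With $R:=I-\sum_tG_tx_t^\top$, we have
$$\bar\theta-w=\sum_tG_t\xi_t-Rw .\tag{2}$$
The quantities $G_t$ and $R$ appear only in the analysis.

### 2.3 Label Noise Replicas

A *replica of type $(\kappa,v)$* is specified by a number $\kappa\in\{0,1\}$ and a variance function $v(x)\geq 0$. It draws $g\sim\mathcal N(0,\kappa I)$ and runs (1) on the observed covariates with the synthetic labels
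$$\langle g,x_t\rangle+\sqrt{v(x_t)}\,\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,1).$$
It returns its error $u=\bar\theta-g$. By (2), conditionally on the covariates,
$$\langle x,u\rangle\sim\mathcal N\Big(0,\ \kappa\|R^\top x\|^2+\sum_tv(x_t)\langle x,G_t\rangle^2\Big).\tag{3}$$
Replicas run in parallel share their covariates and use independent Gaussian variables.

### 2.4 The Algorithm

Given $\delta\in(0,1/2]$, set $L:=\lceil\log(4n^6/\delta)\rceil\ge3$ and $m_j:=2^j$. Let $J$ be the largest integer with $2^{J+1}-1\le n$, so that $m_J>n/4$. Stage $j\in\{0,\dots,J\}$ reads $m_j$ fresh samples.

**Calibration.** Start from $\tau_0\equiv1$. For $j=0,\dots,J-1$, run $4L$ replicas of type $(1,\tau_j)$ of $\mathrm{WM}(\tau_j,m_j,2^{-14}/L)$. Store their errors as the columns of $U_j\in\mathbb R^{d\times4L}$, and define
$$\tau_{j+1}(x):=\min\Big\{\tau_j(x),\ \sqrt2\,\|U_j^\top x\|+\frac{L^2d}{m_j}\Big\}.\tag{4}$$

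**Estimation.** In stage $J$, run $\mathrm{WM}(\tau_J,m_J,L^{-2})$ on the true labels, and call its output $\hat w$.

**Intervals.** In parallel with the estimation run, and with the same parameters, run $4L$ replicas of type $(1,0)$ and $4L$ replicas of type $(0,1)$. Store their errors as the columns of $U_{\rm b}$ and $U_{\rm v}$, respectively.

The function $\tau_j$ is represented by the matrices $U_0,\dots,U_{j-1}$. Hence both the memory and the time per sample are $O(dL\log n)$.

### 2.5 Assumptions

**Assumption 1 (A1).** $\|x\|\le1$ almost surely.

**Assumption 2 (A2).** $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]\le\sigma^2$.

For confidence intervals we use the following stronger form of **A2**.

**Assumption 2′ (A2′).** $\mathbb E[\exp(\lambda\xi)\mid x]\le\exp(\lambda^2\sigma^2/2)$ for all $\lambda\in\mathbb R$.

## 3 MAIN RESULTS

### 3.1 Prediction Error Bounds

**Theorem 1 (Distribution-free acceleration).** *Suppose **A1** and **A2** hold. There is an event $\mathcal G$, determined by the calibration stages, with $\mathbb P(\mathcal G^c)\le\delta/n^2$ and*
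$$\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{err}(\hat w)^2\big]\le C\Big(\frac{\sigma^2d}{n}+\frac{L^4\|w\|^2d}{n^2}\Big).\tag{5}$$
*If a bound $B\ge\|w\|$ is known, let $\tilde w=\hat w$ when $\|\hat w\|\le(n+1)B$, and $\tilde w=0$ otherwise. Then*
$$\mathbb E\operatorname{err}(\tilde w)\le C\Big(\sigma\sqrt{\frac dn}+\frac{L^2B\sqrt d}{n}\Big).\tag{6}$$

**Remark 1 (Sample size dependence).** Error $\varepsilon$ is reached with $O(\sigma^2d/\varepsilon^2)+\tilde O(B\sqrt d/\varepsilon)$ samples. The guarantee for averaged SGD has $B^2/\varepsilon^2$ as its second term.

**Remark 2 (Squared error).** Suppose that $(\mathbb E_\mu\langle x,u\rangle^2)^{1/2}\le K\,\mathbb E_\mu|\langle x,u\rangle|$ for all $u$. Then (5), with the right side multiplied by $K^2$, also holds for the squared prediction error. Thus the accelerated rate for squared error needs only this norm equivalence, and no fourth-moment condition.

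**Remark 3 (Sequential prediction).** Split a stream of length $T$ into blocks of doubling size, and predict in each block with the estimator $\tilde w$ from the previous block. Summing (6) bounds the expected total absolute error by $O(\sigma\sqrt{dT}+B\sqrt d\log^3T)$. For noiseless data this is polylogarithmic in $T$, whereas the guarantee for online gradient descent is $O(B\sqrt T)$.

### 3.2 Confidence Intervals

Define
$$W(x):=\frac{B\|U_{\rm b}^\top x\|+\sigma\sqrt{2\log(4/\delta)}\,\|U_{\rm v}^\top x\|}{\sqrt L},$$
and let $\mathcal I(x)$ be the intersection of $[\langle\hat w,x\rangle-W(x),\langle\hat w,x\rangle+W(x)]$ with $[-B,B]$.

**Theorem 2 (Finite-sample intervals).** *Suppose **A1** and **A2′** hold and $\|w\|\le B$. The intervals $\mathcal I(x)$ have coverage $1-\delta$, even conditionally on all observed covariates. Moreover,*
$$\mathbb E\,\mathbb E_\mu|\mathcal I(x)|\le C\Big(\sigma\sqrt{\frac{d\log(4/\delta)}{n}}+\frac{L^2Bd}{n}\Big).$$

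### 3.3 Minimax Rates

Consider the model of all laws satisfying **A1**, **A2′** and $\|w\|\le B$. Define
$$\rho_{\rm pred}:=\min\Big\{B,\ \frac{\sqrt{\sigma B}}{n^{1/4}},\ \sigma\sqrt{\frac dn}\Big\}+\frac{B\sqrt{\min\{d,n\}}}{n},\qquad 
\rho_{\rm int}:=\min\Big\{B,\ \sigma\sqrt{\frac dn}+\frac{Bd}{n}\Big\}.$$

**Theorem 3 (Memory costs at most a logarithmic factor).** *Let $n\ge2$, $d\ge1$, $B>0$ and $\sigma\ge0$.*

*(a) Regardless of memory, every estimator has worst-case expected error at least $c\rho_{\rm pred}$. Every family of intervals with coverage $7/8$ has worst-case average length at least $c\rho_{\rm int}$.*

*(b) One-pass algorithms with $O(d\log^2n)$ memory and time per sample attain both bounds up to a factor $C\log^2n$.*

## 4 PROOF SCHEMES

### 4.1 Proof for Acceleration

For a weight function $\tau$ and a length $m$, define
$$N:=I+m\,\mathbb E_\mu\Big[\frac{xx^\top}{\tau(x)}\Big],\qquad\bar\tau:=\mathbb E_\mu\tau(x).$$
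We use two facts repeatedly. The first is
$$m\,\mathbb E_\mu\Big[\frac{\|x\|^2_{N^{-1}}}{\tau(x)}\Big]=\operatorname{tr}(I-N^{-1})\le d.\tag{7}$$
The second follows from the definition of $N$ and Cauchy–Schwarz. For any matrix $U$ with columns $u_l$,
$$\mathbb E_\mu\frac{\|U^\top x\|^2}{\tau(x)}\le\frac1m\sum_l\|u_l\|_N^2,\qquad\big(\mathbb E_\mu\|U^\top x\|\big)^2\le\frac{\bar\tau}{m}\sum_l\|u_l\|_N^2.\tag{8}$$

**Definition 1 (Admissible weights).** A function $\tau$ with values in $[1/m,1]$ is *$m$-admissible* if
$$\mu\{x:\|x\|_{N^{-1}}>\tau(x)\}\le m^{-3}.$$

The equation $\tau(x)=\|x\|_{N^{-1}}$ is a regularized population form of the fixed-point equation for $\ell_1$ Lewis weights [5]. Admissibility requires only one of the two inequalities, and only off a small set.

**Lemma 1 (Acceleration bound).** *Suppose **A1** and **A2** hold and $\tau$ is $m$-admissible. The output of $\mathrm{WM}(\tau,m,\eta)$ satisfies*
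$$\mathbb E\|\bar\theta-w\|_N^2\le128\,V,\qquad V:=\frac{\|w\|^2}{\eta}+\eta m\,\mathbb E\xi^2+m\,\mathbb E\Big[\frac{\xi^2\|x\|_{N^{-1}}^2}{\tau(x)^2}\Big].$$

The proof tracks the energy $\|p_t-w\|^2+\frac\eta2\|z_t\|^2_{N^{-1}}$. Without label noise, the ordinary step removes energy of order $\eta r_t^2$. The random momentum increment adds energy of order $\eta r_t^2\|x_t\|_{N^{-1}}^2/\tau(x_t)^2$. Admissibility compares these two quantities sample by sample, so no moment condition is needed.

By (8), $\operatorname{err}(\bar\theta)^2\le\bar\tau\|\bar\theta-w\|_N^2/m$. The choice $\tau\equiv1$ is always admissible and gives the unaccelerated term $\|w\|^2/m$. To obtain $d\|w\|^2/m^2$, we need admissible weights with $\bar\tau$ of order $d/m$.

### 4.2 Proof for Calibration

Write $N_j$ and $\bar\tau_j$ for the quantities associated with $(\tau_j,m_j)$. Let $\mathcal F_j$ be the history before stage $j$. By (4),
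$$\tau_j\ge\varphi_j:=\min\{1,L^2d/m_j\}\ge1/m_j.\tag{9}$$

**Lemma 2 (Admissibility is preserved).** *Suppose **A1** holds. There are decreasing events $\mathcal G_j\in\mathcal F_j$, $0\le j\le J$, such that $\tau_j$ is $m_j$-admissible on $\mathcal G_j$ and $\mathbb P(\mathcal G_J^c)\le\delta/n^2$.*

A replica of type $(1,\tau_j)$ faces a Bayesian regression problem whose posterior precision has mean $N_j$. Its error variance cannot be smaller than the posterior variance. Its spread at $x$ therefore overestimates $\|x\|_{N_j^{-1}}$, up to a logarithmic factor. Lowering $\tau$ and increasing $m$ only increase $N$, so the overestimate remains valid at later stages.

**Lemma 3 (Mass bound).** *Suppose **A1** holds. For $0\le j\le J$,*
$$\mathbb E[\mathbf 1_{\mathcal G_j}\bar\tau_j]\le2^{29}\varphi_j .$$

This follows by applying Lemma 1 to the replicas. Accurate weights make the replicas converge faster, and faster replicas give more accurate weights for the next stage. Theorems 1 and 2 follow by combining the three lemmas with (8).

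## 5 COMPARISON WITH ACCELERATED SGD

### 5.1 Comparison of Settings

Let $\Sigma=\mathbb E_\mu xx^\top$. The statistical condition number of Jain et al. [12] is the least $\tilde\kappa$ such that $\mathbb E_\mu[\|x\|_{\Sigma^{-1}}^2xx^\top]\preceq\tilde\kappa\Sigma$. For invertible $\Sigma$ it is at least $d$, and **A1** places no upper bound on it.

The closest earlier result is that of Varre and Flammarion [26], who obtain squared error $O(\sigma^2d/n+\tilde\kappa B^2/n^2)$. Table 1 lists the absolute error bounds that follow from [3, 26] by Jensen's inequality.

**Table 1.** Absolute error up to constants, for $n\ge\max\{d,\sigma^2d^2/B^2\}$.

| Method | Memory | Condition beyond A1–A2 | Error |
|---|---|---|---|
| Averaged SGD [3] | $d$ | none | $\sigma\sqrt{d/n}+B/\sqrt n$ |
| Accelerated SGD [26] | $d$ | bound on $\tilde\kappa$ | $\sigma\sqrt{d/n}+B\sqrt{\tilde\kappa}/n$ |
| Theorem 1 | $d\log^2n$ | none | $\sigma\sqrt{d/n}+B\sqrt d\log^2(n)/n$ |
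| Lower bound (Theorem 3) | unlimited | | $\sigma\sqrt{d/n}+B\sqrt d/n$ |

### 5.2 Weighted Momentum and the Faster Rate

The improvement cannot be obtained by retuning or reanalysing these methods. Call a method *oblivious* if, for deterministic scalars $a_{t,s}$, it computes
$$\theta_t=-\sum_{s<t}a_{t,s}\,x_s(\langle x_s,\theta_s\rangle-y_s),\qquad t=0,\dots,n,$$
and returns $\theta_n$. This class includes SGD started from zero with any step schedule, mini-batching, weight decay and averaging. It also includes heavy-ball and Nesterov momentum, and the methods of [12, 26]. It excludes methods with data-dependent coefficients, such as normalized SGD.

**Theorem 4 (Lower bound for oblivious momentum).** *For every $n\ge8$ and $B>0$, there is a noiseless problem in $\mathbb R^2$ satisfying **A1**, with $\|w\|=B$, on which every oblivious method has*
$$\mathbb E\operatorname{err}(\theta_n)\ge\frac{B}{14\,n^{2/3}}.$$
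*This holds even if the coefficients are tuned to that problem.*

On the same problem, Theorem 1 gives error $O(B\log^2(n)/n)$.

### 5.3 Related Techniques

Energies that combine a Euclidean norm with an inverse-covariance norm come from the analyses of accelerated Kaczmarz [16] and accelerated SGD [9, 12]. Lewis weights were developed algorithmically by Cohen and Peng [5], and used to precondition offline $\ell_1$ regression by Durfee et al. [8].

Estimating leverage by random projections is due to Spielman and Srivastava [24], and iteratively refining leverage overestimates appears in [6, 14]. Agarwal et al. [1] alternate such estimates with an accelerated solver. They work with a stored matrix, whose important rows can be sampled repeatedly. A stream does not allow this, which is why (1) weights its two steps differently.

Sampling by perturbing labels and priors appears in [15, 17, 18]. Perturbed SGD runs are used for inference in [10], and iterate averaging goes back to [19, 20]. The limitations of standard momentum with stochastic gradients were studied in [13].

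## 6 CONCLUSION

For absolute prediction error and for average interval length, one pass with near-linear memory is minimax optimal up to a factor $\log^2n$ over all bounded covariate distributions. Rare directions obstruct the usual forms of acceleration, but reweighting the momentum removes this obstruction, and label noise supplies the weights.

Our results assume independent samples, a well-specified linear model and exact arithmetic. They are worst-case statements and do not assert that the method matches least squares on each individual distribution. Removing the logarithmic factors and treating generalized linear models remain open.

---

# Supplementary Materials

## A Technical Backgrounds

We use two standard Chernoff bounds.

**(F1)** If $Y_t\in[0,1]$ are independent and $\sum_t\mathbb EY_t\le1$, then $\mathbb P(\sum_tY_t>L+2)\le e^{-L}$. Indeed, $\mathbb E\exp(\sum_tY_t)\le\exp((e-1)\sum_t\mathbb EY_t)\le e^2$.

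**(F2)** If $Z_1,\dots,Z_{4L}$ are independent $\mathcal N(0,s^2)$ variables, then $\mathbb P(\sum_lZ_l^2<Ls^2)\le e^{-L}$. This follows from $\mathbb P(\chi_k^2\le k/4)\le(e^{3/4}/4)^{k/2}$ with $k=4L$; compare [11].

## B Missing Proofs

### B.1 Acceleration Bound

*Proof of Lemma 1.* Put $\gamma=\eta/(2m)$, and define
$$q_t=p_t-w,\qquad\Delta_t=\theta_t-w=q_t-\gamma z_t,\qquad\Phi_t=\|q_t\|^2+\frac\eta2\|z_t\|_{N^{-1}}^2 .$$
Also put $\nu_1=\mathbb E\xi^2$ and $\nu_2=\mathbb E[\xi^2\|x\|^2_{N^{-1}}/\tau(x)^2]$.

Since $\tau\ge1/m$, we have $I\preceq N\preceq2m^2I$. Therefore
$$\|\Delta_t\|^2\le2\|q_t\|^2+\eta^2\|z_t\|_{N^{-1}}^2\le2\Phi_t.\tag{10}$$

Let $\mathbb E_t$ denote expectation given the samples before $t$. Define
$$a_t=\mathbb E_\mu\langle x,\Delta_t\rangle^2,\qquad b_t=\mathbb E_t\|z_{t+1}-z_t\|^2_{N^{-1}}.$$
Since $r_t=\langle x_t,\Delta_t\rangle-\xi_t$ and the noise is conditionally centred,
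$$b_t=\mathbb E_\mu\Big[\langle x,\Delta_t\rangle^2\frac{\|x\|_{N^{-1}}^2}{\tau(x)^2}\Big]+\nu_2 .$$
The fraction is at most $1$ outside a set of mass at most $m^{-3}$, and it is at most $m^2$ everywhere. By (10),
$$b_t\le a_t+2\Phi_t/m+\nu_2.\tag{11}$$

*One step.* From $q_{t+1}=\Delta_t-\eta r_tx_t$ and $q_t=\Delta_t+\gamma z_t$, we get
$$
\begin{aligned}
\mathbb E_t\|q_{t+1}\|^2&\le\|\Delta_t\|^2-2\eta a_t+\eta^2(a_t+\nu_1)\\
&\le\|q_t\|^2-\frac\eta m\langle\Delta_t,z_t\rangle-2\eta a_t+\eta^2(a_t+\nu_1).
\end{aligned}
$$
Since $\mathbb E_t[z_{t+1}-z_t]=(N-I)\Delta_t/m$,
$$\frac\eta2\,\mathbb E_t\|z_{t+1}\|_{N^{-1}}^2=\frac\eta2\|z_t\|_{N^{-1}}^2+\frac\eta m\langle\Delta_t,z_t\rangle-\frac\eta m\langle\Delta_t,N^{-1}z_t\rangle+\frac\eta2b_t .$$
The terms $\frac\eta m\langle\Delta_t,z_t\rangle$ cancel when we add these two displays. For the remaining cross term, $N\succeq I$ and $\eta\le1/2$ give
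$$\eta|\langle\Delta_t,N^{-1}z_t\rangle|\le\|\Delta_t\|\cdot\eta\|z_t\|_{N^{-1}}\le\sqrt{2\Phi_t}\sqrt{2\eta\Phi_t}\le\tfrac32\Phi_t .$$
Using (11) and $-2\eta+\eta^2+\eta/2\le-\eta$, we obtain
$$\mathbb E_t\Phi_{t+1}\le(1+2/m)\Phi_t-\eta a_t+\eta^2\nu_1+\eta\nu_2 .$$

Let $\Psi_t=\mathbb E\Phi_t+\eta\sum_{s<t}\mathbb Ea_s$. Then $\Psi_0=\|w\|^2$ and $\Psi_{t+1}\le(1+2/m)\Psi_t+\eta^2\nu_1+\eta\nu_2$. It follows that
$$\mathbb E\Phi_t+\eta\sum_{s<t}\mathbb Ea_s\le e^2\eta V\le8\eta V\qquad(0\le t\le m).\tag{12}$$

*Averaging.* Let $\bar\Delta=\bar\theta-w$. Summing the increments of $z_t$ gives $z_m=(N-I)\bar\Delta+Z$, where $Z$ is a sum of martingale differences. By (10)–(12),
$$\mathbb E\|z_m\|^2_{N^{-1}}\le16V,\qquad\mathbb E\|Z\|_{N^{-1}}^2\le\sum_{t<m}\mathbb Eb_t\le17V,\qquad\mathbb E\|\bar\Delta\|^2\le8V .$$
Finally, $\|\bar\Delta\|_N=\|N\bar\Delta\|_{N^{-1}}=\|z_m-Z+\bar\Delta\|_{N^{-1}}$. Hence
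$$\mathbb E\|\bar\Delta\|_N^2\le3(16+17+8)V\le128V.\qquad\blacksquare$$

### B.2 Proofs for Calibration

*Proof of Lemma 2.* Fix a stage $j<J$, condition on $\mathcal F_j$, and fix a nonzero $x$ in the unit ball. Let $x_t$ be the covariates of this stage, and put
$$h=N_j^{-1}x,\qquad\ell=\|x\|_{N_j^{-1}}^2,\qquad Y_t=\frac{\langle h,x_t\rangle^2}{\ell\,\tau_j(x_t)} .$$
Then $\|h\|^2\le\ell$ and $\sum_t\mathbb EY_t=h^\top(N_j-I)h/\ell\le1$.

Let $s(x)^2$ be the variance in (3) for type $(1,\tau_j)$. The definition of $R$ gives $x=R^\top x+\sum_t\langle x,G_t\rangle x_t$. Taking the inner product with $h$ and applying Cauchy–Schwarz yields
$$\ell^2\le s(x)^2\Big(\|h\|^2+\sum_t\frac{\langle h,x_t\rangle^2}{\tau_j(x_t)}\Big).$$
Thus
$$\ell\le s(x)^2\Big(1+\sum_tY_t\Big).\tag{13}$$

*Exceptional points.* Let $\mathcal D_j$ be the random set of nonzero $x$ for which
$$\sum_t\min\{Y_t,1\}>L+2\qquad\text{or}\qquad\|U_j^\top x\|^2<Ls(x)^2 .$$
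By (F1), (F2) and Fubini's theorem, $\mathbb E\mu(\mathcal D_j)\le2e^{-L}$. This bound does not require admissibility.

Put $\mathcal E_j=\bigcup_{i<j}\mathcal D_i$. Let $\mathcal G_j$ be the event that $\mu(\mathcal E_j)\le n^{-3}$ and that, for every $i<j$, no covariate of stage $i$ lies in $\mathcal E_i$. These events decrease, and $\mathcal G_j\in\mathcal F_j$. The covariates of stage $i$ are independent of $\mathcal E_i$. Markov's inequality and a union bound therefore give
$$\mathbb P(\mathcal G_J^c)\le2Je^{-L}(n^3+n)\le4n^4e^{-L}\le\delta/n^2 .$$

*Induction.* We claim that on $\mathcal G_j$,
$$\|x\|_{N_j^{-1}}\le\tau_j(x)\qquad\text{for all }x\notin\mathcal E_j\text{ in the unit ball}.\tag{14}$$
This holds for $j=0$, because $N_0\succeq I$ and $\tau_0\equiv1$. It also always holds for $x=0$.

Assume (14) for $j$, work on $\mathcal G_{j+1}$, and take a nonzero $x\notin\mathcal E_{j+1}$. Every covariate of stage $j$ lies outside $\mathcal E_j$, so
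$$Y_t\le\frac{\|x_t\|^2_{N_j^{-1}}}{\tau_j(x_t)}\le\tau_j(x_t)\le1 .$$
Since $x\notin\mathcal D_j$ and $L\ge3$, inequality (13) gives
$$\|x\|^2_{N_j^{-1}}\le(L+3)s(x)^2\le2\|U_j^\top x\|^2 .$$
Moreover, $\tau_{j+1}\le\tau_j$ and $m_{j+1}>m_j$ imply $N_{j+1}\succeq N_j$. Hence
$$\|x\|_{N_{j+1}^{-1}}\le\|x\|_{N_j^{-1}}\le\min\{\tau_j(x),\sqrt2\|U_j^\top x\|\}\le\tau_{j+1}(x).$$
This proves (14). Admissibility follows from (9) and $\mu(\mathcal E_j)\le n^{-3}\le m_j^{-3}$. $\blacksquare$

*Proof of Lemma 3.* Fix $j<J$, condition on $\mathcal F_j$, and work on $\mathcal G_j$. Write $\eta=2^{-14}/L$.

Given its vector $g$, a replica runs on a regression problem with parameter $g$ and conditional noise variance $\tau_j(x)$. Lemma 1, (7) and $\mathbb E\|g\|^2=d$ show that each column $u$ of $U_j$ satisfies
$$\mathbb E\big[\|u\|_{N_j}^2\mid\mathcal F_j\big]\le128\Big(\frac d\eta+\eta m_j\bar\tau_j+d\Big)\le128\Big(\frac{2d}\eta+\eta m_j\bar\tau_j\Big).$$
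By the arithmetic–geometric mean inequality,
$$\sqrt2\,\|U_j^\top x\|\le\frac{\tau_j(x)}8+\frac{4\|U_j^\top x\|^2}{\tau_j(x)} .$$
Combining these bounds with (4) and (8) gives
$$
\begin{aligned}
\mathbb E[\bar\tau_{j+1}\mid\mathcal F_j]&\le\frac{\bar\tau_j}8+\frac{2^{11}L}{m_j}\Big(\frac{2d}\eta+\eta m_j\bar\tau_j\Big)+\frac{L^2d}{m_j}\\
&\le\frac{\bar\tau_j}4+\frac{2^{27}L^2d}{m_j}.
\end{aligned}
$$
Let $A_j=m_j\mathbb E[\mathbf 1_{\mathcal G_j}\bar\tau_j]$. Since $\mathcal G_{j+1}\subseteq\mathcal G_j$ and $m_{j+1}=2m_j$, we have $A_{j+1}\le A_j/2+2^{28}L^2d$. As $A_0=1$, induction gives $A_j\le2^{29}L^2d$. Together with $\bar\tau_j\le1$, this proves the lemma. $\blacksquare$

### B.3 Completing the Proofs of Theorems 1 and 2

Write $\mathcal G,m,N,\bar\tau,\varphi$ for the quantities of stage $J$. Consider any run in this stage whose labels have parameter $w'$ and centred noise of conditional variance at most $s^2$. By (7) and (9), the last term of $V$ is at most $s^2d/\varphi$. On $\mathcal G$, Lemma 1 with $\eta=L^{-2}$ therefore gives
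$$\mathbb E\big[\|\bar\theta-w'\|_N^2\mid\mathcal F_J\big]\le128\Big(L^2\|w'\|^2+\frac{ms^2}{L^2}+\frac{s^2d}\varphi\Big).\tag{15}$$
Multiply by $\bar\tau/m$ and take expectations. Lemma 3 and $\varphi\le L^2d/m$ give
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{\bar\tau}m\|\bar\theta-w'\|_N^2\Big]\le2^{36}\Big(\frac{L^4d\|w'\|^2}{m^2}+\frac{2s^2d}m\Big).\tag{16}$$

*Proof of Theorem 1.* Inequality (5) follows from (8), from (16) with $(w',s)=(w,\sigma)$, and from $m>n/4$.

For (6), note that $\|\hat w\|>(n+1)B$ implies $\|\hat w-w\|>nB$. In that case $\operatorname{err}(\tilde w)\le B\le\|\hat w-w\|/n$. Also, $\operatorname{err}(\tilde w)\le(n+2)B$ always. Therefore
$$\operatorname{err}(\tilde w)\le\mathbf 1_{\mathcal G}\operatorname{err}(\hat w)+\mathbf 1_{\mathcal G}\frac{\|\hat w-w\|}n+(n+2)B\,\mathbf 1_{\mathcal G^c}.$$
The first term is controlled by (5). For the second, use (15), $N\succeq I$ and $d/\varphi\le\max\{d,n\}$. Its expectation is at most $C(LB+\sigma\sqrt{nd})/n$. The third term has expectation at most $B/n$. This proves (6). $\blacksquare$

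*Proof of Theorem 2.* Condition on $\mathcal F_J$ and on the covariates of stage $J$, and fix $x$ in the unit ball. By (2) and **A2′**, with probability at least $1-\delta/2$,
$$|\langle x,\hat w-w\rangle|\le B\|R^\top x\|+\sigma\sqrt{2\log(4/\delta)}\Big(\sum_t\langle x,G_t\rangle^2\Big)^{1/2}.$$
By (3) and (F2), with probability at least $1-2e^{-L}\ge1-\delta/2$,
$$L\|R^\top x\|^2\le\|U_{\rm b}^\top x\|^2\qquad\text{and}\qquad L\sum_t\langle x,G_t\rangle^2\le\|U_{\rm v}^\top x\|^2 .$$
On both events, $|\langle x,\hat w-w\rangle|\le W(x)$. Since $|\langle w,x\rangle|\le B$, coverage follows.

For the length, apply (16) to the columns of $U_{\rm b}$ with $(w',s)=(g,0)$, and average over $g$. Apply it to the columns of $U_{\rm v}$ with $(w',s)=(0,1)$. By (8),
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{(\mathbb E_\mu\|U_{\rm b}^\top x\|)^2}L\Big]\le\frac{CL^4d^2}{n^2},\qquad\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{(\mathbb E_\mu\|U_{\rm v}^\top x\|)^2}L\Big]\le\frac{Cd}n .$$
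Jensen's inequality now gives the stated bound on $\mathcal G$. The event $\mathcal G^c$ contributes at most $2B\delta/n^2$. $\blacksquare$

### B.4 Minimax Rates

*Proof of Theorem 3(a).* We use the two-point and hypercube arguments of Le Cam and Assouad. Take $\mathcal N(0,\sigma^2)$ noise and an integer $k\le d$. Let $\mathbf e_1,\dots,\mathbf e_k$ be standard basis vectors, and consider two designs:

- **Design I:** $\mu$ is uniform on $\mathbf e_1,\dots,\mathbf e_k$.
- **Design II** (for $k\le n$): each $\mathbf e_i$ has mass $1/(2n)$, and the remaining mass is at $0$.

Suppose two parameters differ by $t$ in one coordinate $i\le k$. Under Design I with $0<t\le\sigma\sqrt{k/n}$, the sample laws have Kullback–Leibler divergence $nt^2/(2k\sigma^2)\le1/2$. Their total variation distance is then at most $1/2$ by Pinsker's inequality. Under Design II the same bound holds for every $t$, since $\mathbf e_i$ is observed with probability at most $1/2$.

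*Estimation.* Let $t\le B/\sqrt k$, and draw $w$ uniformly from $\{0,t\}^k\times\{0\}^{d-k}$. For any estimator $\theta$ we have $|\theta_i|+|\theta_i-t|\ge t$. The total variation bound then gives $\mathbb E|\theta_i-w_i|\ge t/4$ for each $i\le k$.

Design II with $k=\min\{d,n\}$ and $t=B/\sqrt k$ gives expected error at least $B\sqrt k/(8n)$. Design I gives at least $\frac14\min\{B/\sqrt k,\sigma\sqrt{k/n}\}$. For $\sigma>0$, take $k$ to be $\lfloor B\sqrt n/\sigma\rfloor$ clipped to $[1,d]$. The last bound is then at least a constant times the first term of $\rho_{\rm pred}$. For $\sigma=0$ that term vanishes.

*Intervals.* Compare $w=0$ with $w=t\mathbf e_i$, where $t\le B$. Under $w=0$, the interval $\mathcal I(\mathbf e_i)$ contains both $0$ and $t$ with probability at least $1-\frac18-\frac18-\frac12=\frac14$. Its expected length is therefore at least $t/4$.

Design I with $k=d$ gives average length at least $\frac14\min\{B,\sigma\sqrt{d/n}\}$. Design II with $k=\min\{d,n\}$ and $t=B$ gives at least $Bk/(8n)$. The larger of the two is at least $c\rho_{\rm int}$. $\blacksquare$

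*Proof of Theorem 3(b).* For intervals, use Theorem 2 with $\delta=1/8$, together with $|\mathcal I(x)|\le2B$.

For estimation, we first recall the elementary bound for plain SGD. With step size $\eta\le1$, its error $\Delta_t=\theta_t-w$ satisfies
$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\eta\,\mathbb E_\mu\langle x,\Delta_t\rangle^2+\eta^2\sigma^2 .$$
Start from $0$, sum over $t$, and take $\eta=\min\{1,B/(\sigma\sqrt n)\}$. The averaged iterate then has
$$\mathbb E\operatorname{err}\le\Big(\frac{2\sigma B}{\sqrt n}+\frac{B^2}n\Big)^{1/2}.\tag{17}$$
Now use the first of the following cases that applies.

1. If the minimum in $\rho_{\rm pred}$ equals $B$, return $0$.
2. If $n\le d$, then (17) suffices, because $\sqrt{\sigma B}\,n^{-1/4}\le\sigma\sqrt{d/n}+B/\sqrt n$.
3. If the minimum equals $\sigma\sqrt{d/n}$, use (6) with $\delta=1/2$.
4. Otherwise the minimum equals $\sqrt{\sigma B}\,n^{-1/4}$, and $B\le\sigma d/\sqrt n\le\sigma\sqrt n$. Hence $B^2/n\le\sigma B/\sqrt n$, and (17) suffices. $\blacksquare$

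### B.5 Lower Bound for Oblivious Momentum

*Proof of Theorem 4.* Put $h=n^{-4/3}$ and $\beta=\sqrt{h/(1-1/n)}\le1$. Let $x=\mathbf e_1$ with probability $1/n$, and $x=\beta\mathbf e_2$ otherwise. Take $w=(B/\sqrt2)(1,1)$ and $\xi=0$.

Each covariate has one nonzero coordinate, so the two coordinates of an oblivious method decouple:
$$\theta_{t,i}-w_i=-w_i-\sum_{s<t}a_{t,s}\,x_{s,i}^2\,(\theta_{s,i}-w_i).$$
By induction on $t$,
$$\theta_{n,i}-w_i=-w_iF(x_{0,i}^2,\dots,x_{n-1,i}^2).$$
Here $F$ is affine in each argument, satisfies $F(0)=1$, and is the same for both coordinates.

Let $Q_k$ be the average of $F$ over binary vectors with $k$ ones, so that $Q_0=1$. Put $\pi_k(p)=\binom nkp^k(1-p)^{n-k}$. For independent arguments with common mean $p\in[0,1]$,
$$\mathbb EF=F(p,\dots,p)=\sum_k\pi_k(p)Q_k .$$

Let $\varepsilon=(\sqrt2/B)\,\mathbb E\operatorname{err}(\theta_n)$. The first coordinate gives
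$$\varepsilon\ge\frac1n\sum_k\pi_k(1/n)\,|Q_k| .$$
For $k\ge1$, since $nh\le1$,
$$\frac{\pi_k(h)}{\pi_k(1/n)}\le nh\,(1-1/n)^{-(n-1)}\le e\,nh .$$
As $nh=n^{-1/3}\le1/2$, these two bounds imply
$$F(h,\dots,h)\ge(1-h)^n-e\,n^2h\,\varepsilon\ge\tfrac12-e\,n^{2/3}\varepsilon .$$

The second coordinate has $\mathbb Ex_2^2=h$. By Jensen's inequality,
$$\varepsilon\ge(1-1/n)\,\beta\,|F(h,\dots,h)|\ge\tfrac12n^{-2/3}\big(\tfrac12-e\,n^{2/3}\varepsilon\big).$$
Rearranging gives $n^{2/3}\varepsilon\ge1/(4+2e)$. Since $\sqrt2\,(4+2e)<14$, the theorem follows. $\blacksquare$
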